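# Socially Fair Matching: Exact Algorithms Below $4^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Socially Fair Matching, introduced by Bandyapadhyay et al. [WADS, 2023], one chooses a perfect matching and charges each matched edge to the group of one of its endpoints, so as to minimize the largest amount charged to a group. On $2n$ vertices and with arbitrary integer weights, the problem can be solved in time $O^*(4^n)$ by going through all vertex subsets. We ask whether this enumeration is necessary, and show that it is not.

For the original problem, where the two groups are the sides of a complete bipartite graph, we give a *deterministic* exact algorithm with running time $O^*(3.51^n)$. For arbitrary graphs and *any number* of groups, we give a *randomized* exact algorithm with running time $O^*((4-\epsilon_0)^n)$, where $\epsilon_0>0$ is a small absolute constant. Both algorithms use exponential space. They round partial costs by rank instead of by magnitude, which makes it possible to search directly for the solutions lost in the rounding.

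**Keywords:** Fairness · Matching · Exact Exponential Algorithms.

## 1 Introduction

Two classical problems are known to admit much better algorithms than exhaustive search. A minimum weight perfect matching can be found in polynomial time [5], and $m$ numbers can be split into two parts as evenly as possible in time $O^*(2^{m/2})$ [9]. Here $O^*$ hides factors polynomial in the input length.

Socially Fair Matching, due to Bandyapadhyay, Fomin, Inamdar, Panolan and Simonov [2], combines the two problems, using an objective from fair clustering [1, 6]. In their example, two countries pair up their $n$ cities each, and the cost of every pair is borne by one of the countries. The larger of the two bills is to be minimized. They prove that the problem is weakly NP-hard, and give a randomized pseudo-polynomial algorithm and two approximation schemes. They do not consider how fast an optimal solution can be found when the weights are unrestricted, and we have not found this question elsewhere.

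There is a simple upper bound. Once we know which vertices are covered by the edges charged to the first country, two minimum weight matching computations finish the job. This takes time $O^*(4^n)$.

The standard ways of speeding up such a search end at the same bound. Discarding dominated solutions need not help: with weights $w(r_ib_j)=2^i+2^{n+j}$, all $\binom{2n}{n}$ choices give different pairs of bills with the same sum. To meet in the middle, one fixes half of the cities of one country and guesses the set of their partners. There are about $2^n$ guesses, and each leads to two lists of length about $2^n$. The underlying difficulty is that the cost of matching a vertex set is not additive over its vertices.

**Our results and contributions.** We first solve Socially Fair Matching deterministically in time $O^*((8/3^{3/4})^n)=O^*(3.51^n)$ (Theorem 1). Like an approximation scheme, the algorithm runs a dynamic program in which one bill is repeatedly rounded up. However, it rounds to *quantiles* of the amounts that the possible completions of a partial solution can tolerate. Each rounding then excludes only a few completions. They are consecutive in a sorted list, so we can check them separately.

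Next, we allow an arbitrary graph whose $2n$ vertices are divided into any number of groups. An extension to several groups was suggested in [2]. We obtain a randomized algorithm with running time $O^*((4-\epsilon_0)^n)$, where $\epsilon_0>0$ is very small but does not depend on the number of groups (Theorem 3).

On the way, we treat the version in which any of $k$ payers may pay for any edge, each at its own price. For every fixed $k$, we solve it in randomized time $O^*((4-\epsilon_k)^n)$ for some $\epsilon_k>0$ (Theorem 2). Finally, we observe that an $O^*(c^n)$ algorithm for two groups with $c<2$ would beat the meet-in-the-middle bound for Partition (Theorem 4).

**Related work.** Min-max objectives on the parts of a matching were studied by Barketau et al. [3] and Kress et al. [14]. We know of no earlier algorithm that improves the base $4$ for Socially Fair Matching with unrestricted weights.

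The closest result is that of Nederlof, Pawlewicz, Swennenhuis and Węgrzycki [17]. They solve Bin Packing with $m$ items and a fixed number of bins in randomized time exponentially smaller than $2^m$. Jain et al. [13] improved the dependence on the number of bins, and Dhar et al. [4] removed it under the Asymptotic Rank Conjecture.

Up to a few items of size zero, Bin Packing is the special case of our problem with $k$ payers in which an edge $uv$ costs $a_u+a_v$. Thus Theorem 2 extends the theorem of [17] from sums of item sizes to costs of matchings. We claim no improvement for Bin Packing itself. The proof in [17] relies on the additive structure of subset sums, which matching costs do not have.

**Further related work on the techniques.** Dynamic programming over subsets goes back to Bellman and to Held and Karp [7], and rounding within a dynamic program is familiar from approximation schemes for Knapsack [11]. Cutting a sorted list into buckets and treating pairs within a bucket by brute force is the idea behind Matoušek's dominance algorithm [15]. Sampling one of many witnesses of a solution is the representation method of Howgrave-Graham and Joux [10], which Nederlof [16] applied to set partitions. The case distinction in Section 4.1, and the treatment of its first case, follow [16, 17].

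**Organization.** Section 2 contains the definitions and the rounding lemma. Section 3 treats two groups. Section 4 treats any number of groups and gives the lower bound. Section 5 lists open questions.

## 2 Preliminaries

Throughout, $G=(V,E)$ has $2n$ vertices, and $V(Q)$ is the set of endpoints of an edge set $Q$. All numbers in the input are integers written in binary.

**Socially Fair Matching.** We are given $G$, edge weights $w$, and a partition of $V$ into groups $V_1,\dots,V_k$. We seek a perfect matching $M_1\uplus\dots\uplus M_k$ in which every edge of $M_i$ has an endpoint in $V_i$, minimizing $\max_i w(M_i)$. The problem of [2] is the case where $G$ is complete bipartite and the two groups are its sides $R$ and $B$.

**Payer Matching.** It is convenient to work with a more general feasibility problem. We are given $G$ and $k$ *payers*, where payer $i$ has edge costs $c_i$ and a budget $A_i$. A *solution* is a perfect matching $M_1\uplus\dots\uplus M_k$ with $c_i(M_i)\le A_i$ for all $i$.

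An edge can be forbidden to a payer by giving it a sufficiently large cost. Hence Socially Fair Matching reduces to Payer Matching by binary search on a common budget. For the same reason, we may take $G$ to be complete bipartite in Section 3 and complete in Section 4. Our algorithms recover solutions by storing the choices made in their tables.

For $X\subseteq V$, let $\omega_i(X)$ be the minimum $c_i$-cost of a perfect matching of $G[X]$. It is computable in polynomial time [5]. A solution is *normal* if $c_i(M_i)=\omega_i(V(M_i))$ for all $i$. Replacing a matching by a cheapest one on the same vertices gives the following.

**Observation 1.** *Every solution can be made normal without changing the sets $V(M_i)$. In a normal solution, $c_i(Q)=\omega_i(V(Q))$ for every $Q\subseteq M_i$.*

### Estimates

Let $H$ be the binary entropy function. For $1\le y\le N$, we use the standard bounds
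$$(N/y)^y\le\binom Ny\le 2^{H(y/N)N},\qquad \sum_{j\le y}\binom Nj\le(\mathrm eN/y)^y .$$
For fixed $U\subseteq V$, a uniformly random $Y\subseteq V$, and $y>0$, Hoeffding's inequality [8] gives
$$\Pr\big[\,|Y\cap U|\ge |U|/2+y\,\big]\le \exp(-y^2/n).\tag{1}$$
The same bound holds for the lower tail.

### Rounding by Rank

Given a finite set $\Theta$ of *thresholds*, let $\operatorname{up}(t)$ be the least element of $\Theta\cup\{\infty\}$ that is at least $t$.

**Lemma 1.** *Let $\mathcal Z$ be a nonempty finite family in which every member $Z$ has an integer allowance $a(Z)$, and let $K\ge1$ be an integer. By sorting $\mathcal Z$, one can find a set $\Theta$ of at most $K$ thresholds such that, for every $t$, the set*
$$\operatorname{Lost}(t)=\{Z\in\mathcal Z:\ t\le a(Z)<\operatorname{up}(t)\}$$
*has fewer than $|\mathcal Z|/K$ members. These members are consecutive in the sorted list. In particular, $\operatorname{Lost}(t)$ is empty if $|\mathcal Z|\le K$.*

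*Proof.* Let $b=\lceil|\mathcal Z|/K\rceil$. Sort $\mathcal Z$ by allowance, and let $\Theta$ consist of the allowances at positions $b,2b,\dots$. There are at most $K$ such positions. The members of $\operatorname{Lost}(t)$ are consecutive, and none of them has its allowance in $\Theta$. Hence there are at most $b-1<|\mathcal Z|/K$ of them. ∎

In our applications, $Z$ is a vertex set that payer $i$ has yet to cover, and $a(Z)=A_i-\omega_i(Z)$. Then $\operatorname{Lost}(t)$ consists of the sets that the payer can afford after spending $t$, but not after spending $\operatorname{up}(t)$.

## 3 A Deterministic Algorithm for Two Groups

We solve Payer Matching with two payers on a complete bipartite graph with sides $R=\{r_1,\dots,r_n\}$ and $B$. Let $R_j=\{r_1,\dots,r_j\}$. One of the payers pays for at most $n/2$ edges. By trying all possibilities, we may assume that it is payer 1 and that we know the number $s\le n/2$ of its edges.

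A *level* is a pair of integers $(j,x)$ with $0\le x\le j\le n$ and $0\le s-x\le n-j$. It describes the moment at which $R_j$ has been matched and payer 1 has paid for $x$ edges.

A *prefix* of this level is a set consisting of $x$ vertices of $R_j$ and $x$ vertices of $B$. A *suffix* consists of $s-x$ vertices of $R\setminus R_j$ and $s-x$ vertices of $B$. The numbers of prefixes and suffixes are
$$P_{j,x}=\binom jx\binom nx,\qquad S_{j,x}=\binom{n-j}{s-x}\binom n{s-x}.$$
A suffix $Z$ has allowance $a(Z)=A_1-\omega_1(Z)$. Set $K=\lceil 2^{H(1/4)n}\rceil$.

**Observation 2.** *At every level, $P_{j,x}S_{j,x}\le 2^nK^2$.*

*Proof.* We have $\binom jx\binom{n-j}{s-x}\le2^n$. Since $H$ is concave and $s/(2n)\le1/4$,
$$\binom nx\binom n{s-x}\le 2^{n(H(x/n)+H((s-x)/n))}\le 2^{2nH(s/(2n))}\le K^2.\qquad∎$$

We call a level *early* if $P_{j,x}\le K$, *late* if $P_{j,x}>K$ and $S_{j,x}\le K$, and *middle* otherwise. By Observation 2, a middle level has at most $2^nK$ prefixes and at most $2^nK$ suffixes.

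**Thresholds.** By induction on $j$, we define a threshold set $\Theta_{j,x}$ for every level, and two values $p_j(Y)$ and $\hat p_j(Y)$ for each of its prefixes $Y$. Let $p_0(\emptyset)=0$, and for $j\ge1$ let
$$p_j(Y)=\begin{cases}\hat p_{j-1}(Y)&\text{if } r_j\notin Y,\\[2pt] \min\limits_{b\in Y\cap B}\big(\hat p_{j-1}(Y\setminus\{r_j,b\})+c_1(r_jb)\big)&\text{if } r_j\in Y.\end{cases}\tag{2}$$
At an early level, $\Theta_{j,x}$ is the set of finite values $p_j(Y)$ of its prefixes. At any other level, it is the set given by Lemma 1 for the suffixes of that level. In both cases $|\Theta_{j,x}|\le K$. We write $\operatorname{up}_{j,x}$ for the corresponding rounding and put
$$\hat p_j(Y)=\operatorname{up}_{j,x}(p_j(Y)).$$

These values are defined at all levels, but we compute them only where $P_{j,x}\le2^nK$. Recurrence (2) refers to the levels $(j-1,x)$ and $(j-1,x-1)$. Since $x\le n/2$, neither has more prefixes than $(j,x)$, so all required values are available.

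The computed levels include all early and middle ones. The thresholds of a late level depend only on its at most $K$ suffixes. Thus all thresholds are found in time $O^*(2^nK)$. The algorithm now proceeds in two phases.

**Phase 1: the lost solutions.** Go through every middle level $(j,x)$, every prefix $Y$ of it, and every suffix $Z\in\operatorname{Lost}(p_j(Y))$ of it that is disjoint from $Y$. Let $X=Y\cup Z$, and accept if $\omega_1(X)\le A_1$ and $\omega_2(V\setminus X)\le A_2$.

By Lemma 1 and Observation 2, the number of polynomial-time steps at a level is at most
$$P_{j,x}\,(1+S_{j,x}/K)\le 2\cdot2^nK .$$

**Phase 2: the rounded dynamic program.** Build an acyclic digraph with nodes $(j,x,C,t)$, where $(j,x)$ is a level, $C\subseteq B$, $|C|=j$ and $t\in\Theta_{j,x}$. For each $b\in B\setminus C$, this node has two outgoing arcs, one for each payer of the edge $r_{j+1}b$:

- an arc of length $0$ to $\big(j+1,\ x+1,\ C\cup\{b\},\ \operatorname{up}_{j+1,x+1}(t+c_1(r_{j+1}b))\big)$;
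- an arc of length $c_2(r_{j+1}b)$ to $\big(j+1,\ x,\ C\cup\{b\},\ \operatorname{up}_{j+1,x}(t)\big)$.

An arc is omitted if its target level does not exist or its rounded value is infinite. Accept if there is a path of length at most $A_2$ from $(0,0,\emptyset,0)$ to a node $(n,s,B,t)$ with $t\le A_1$. The digraph has size $O^*(2^nK)$, so this can be tested in the same time.

If either phase accepts, it has found a solution. For Phase 2 this holds because we only round up, so $t$ is at least the amount paid by payer 1.

For the converse, fix a normal solution $M_1\uplus M_2$ with $|M_1|=s$. Let $Y_j$ be the set of endpoints of the edges of $M_1$ that meet $R_j$, and let $Z_j=V(M_1)\setminus Y_j$. These are a prefix and a suffix of the same level.

**Lemma 2.** *If Phase 1 does not accept, then $\hat p_j(Y_j)\le a(Z_j)$ for all $0\le j\le n$.*

*Proof.* The level $(0,0)$ is early, so $\hat p_0(\emptyset)=0\le A_1-c_1(M_1)=a(Z_0)$.

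Let $j\ge1$. We first show that $p_j(Y_j)\le a(Z_j)$. If $r_j\notin V(M_1)$, this is the induction hypothesis. Otherwise, let $e$ be the edge of $M_1$ at $r_j$. By (2), the induction hypothesis and Observation 1,
$$p_j(Y_j)\le\hat p_{j-1}(Y_{j-1})+c_1(e)\le a(Z_{j-1})+c_1(e)=a(Z_j).$$

At an early level, $\hat p_j(Y_j)=p_j(Y_j)$ and we are done. At any other level, suppose that $\hat p_j(Y_j)>a(Z_j)$. Then $Z_j\in\operatorname{Lost}(p_j(Y_j))$. Nothing is lost at a late level, so the level is a middle one. But then Phase 1 tests $X=V(M_1)$ and accepts, a contradiction. ∎

**Lemma 3.** *If Phase 1 does not accept, then Phase 2 does.*

*Proof.* Lemma 2 with $j=n$ gives $\hat p_n(V(M_1))\le A_1$. Following the minimizing choices in (2) backwards yields a perfect matching $M_1'$ of $G[V(M_1)]$ and its prefixes $\emptyset=Y_0'\subseteq\dots\subseteq Y_n'=V(M_1)$. All values $\hat p_j(Y_j')$ are finite.

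The matching $M_1'$ may differ from $M_1$, but it covers the same vertices. Hence $M_1'\uplus M_2$ is a perfect matching of $G$. Take the arcs corresponding to its edges in the order $r_1,\dots,r_n$. The arcs update $t$ exactly as (2) and the subsequent rounding do, so after $j$ arcs we have $t=\hat p_j(Y_j')$. The resulting path ends with $t\le A_1$ and has length $c_2(M_2)\le A_2$. ∎

Since $2^{1+H(1/4)}=8/3^{3/4}<3.51$, we have proved our first result.

**Theorem 1.** *Payer Matching with two payers on a bipartite graph with $n$ vertices per side can be solved deterministically in time $O^*((8/3^{3/4})^n)$. In particular, Socially Fair Matching with two groups on such a graph, with arbitrary integer weights, can be solved exactly in time $O^*(3.51^n)$.*

## 4 A Randomized Algorithm for Any Number of Groups

We now consider general graphs, with the number $k$ of payers part of the input. We start from the dynamic program that takes time $O^*(4^n)$.

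For $Y\subseteq V$, let $f_i(Y)$ be the least amount paid by payer $i$ when payers $1,\dots,i$ share a perfect matching of $G[Y]$ and payers $1,\dots,i-1$ stay within their budgets. It is $\infty$ if there is no such matching. Put $A_0=0$, $f_0(\emptyset)=0$, and $f_0(Y)=\infty$ for $Y\neq\emptyset$. Distinguishing whether payer $i$ pays for any edge, we get
$$f_i(Y)=\min\Big(\{f_i(Y\setminus e)+c_i(e): e\subseteq Y\}\ \cup\ \{0: f_{i-1}(Y)\le A_{i-1}\}\Big).\tag{3}$$
A solution exists if and only if $f_k(V)\le A_k$. Define $g_i(Y)$ in the same way, with payers $i,\dots,k$ in place of $1,\dots,i$.

By (1), almost all the work in (3) is spent on sets of size close to $n$. We avoid most of these sets in two different ways, depending on whether some payer pays for a constant fraction of the edges.

### 4.1 Some Payer Pays for Many Edges

Fix an integer $\kappa\ge1$. Suppose that there is a solution whose largest part has $m\ge n/\kappa$ edges, and take it to be normal. Set
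$$\lambda=2^{27}\kappa^5,\qquad q=n/\lambda,\qquad d=n/\lambda^2 .$$
We may assume that $4\lambda^2$ divides $n$. To ensure this, add a constant number of vertex pairs, each joined by an edge that is free for all payers, and forbid all other new edges. The free edges are added to the largest part.

**Lemma 4.** *The payer of the largest part can be moved to a position $i$, keeping the order of the other payers, so that one of the following holds for $P=|M_1|+\dots+|M_{i-1}|$.*

1. *$P\le n/2-d$ and $P+m\ge n/2+d$.*
2. *$|P+m-n/2|<d$, and both $M_i$ and $M_{i+1}$ have at least $n/(2\kappa)$ edges.*

*Proof.* Insert this payer after the longest initial segment of the others that has $P\le n/2-d$ edges in total. If the first alternative fails, then $P+m<n/2+d\le n$, so there is a payer $i+1$. By the choice of the segment,
$$n/2-d<P+|M_{i+1}|\le P+m<n/2+d.$$
Hence $|M_{i+1}|>m-2d\ge n/(2\kappa)$. ∎

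We try all $O(k^2)$ choices of the payer and its position. For each choice we run all the procedures below.

First, we tabulate all the functions $f_h$ and $g_h$ on the *small* sets, meaning those of size at most $n-d/4$. By (1), this takes time
$$O^*\big(4^n\exp(-n/(16\lambda^4))\big).\tag{4}$$
To evaluate one of these functions on a larger set $Y$, we run (3) on the subsets of $Y$ that are not small. Their number is at most
$$(8\mathrm e\lambda^2)^{d/4}\le\lambda^d\quad\text{if }|Y|\le n,\qquad\quad (2\mathrm e\lambda^2/3)^{3d}\le 2^q\quad\text{if }|Y|\le n+2d.\tag{5}$$
Indeed, such a subset omits at most $d/4$ vertices of $Y$ in the first case, and at most $3d$ in the second. The last inequality uses $q=\lambda d$.

We will use the following sampling rule. If a set of size $N$ contains at least $z>0$ *witnesses*, then $\lfloor 2N/z\rfloor$ independent uniform samples include one with probability at least $1-1/\mathrm e>1/2$.

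**Case 1: the first alternative of Lemma 4 holds.** A witness is a set $Y$ of size $n$ with $f_i(Y)+g_i(V\setminus Y)\le A_i$. Every witness gives a solution.

The edges of $M_1,\dots,M_{i-1}$, together with any $n/2-P$ edges of $M_i$, cover a witness. As $d\le n/2-P\le m-d$, there are at least $\binom md\ge(\lambda^2/\kappa)^d$ witnesses. We sample subsets of $V$ and test those of size $n$. By (5), this takes time
$$O^*\big(4^n(\kappa/\lambda^2)^d\lambda^d\big)=O^*(4^n2^{-d}).$$

**Case 2: the second alternative holds.** Let $X=V(M_1\cup\dots\cup M_i)$, so that $\big||X|-n\big|<2d$. This set need not be one of many witnesses. We will create witnesses by moving $q$ edges of $M_i$ out of $X$ and $q$ edges of $M_{i+1}$ into it. This splits two bills at once, and we control them by rounding.

Choose $U\subseteq V$ uniformly at random, and call an edge *crossing* if it has exactly one endpoint in $U$. The edges of a matching are crossing independently, each with probability $1/2$. So with probability at least $1/4$, both $M_i$ and $M_{i+1}$ have at least $n/(4\kappa)$ crossing edges. Assume that this happens. A *batch* is a set of $q$ crossing edges. Each of $M_i$ and $M_{i+1}$ then contains at least
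$$\rho=(\lambda/(4\kappa))^q$$
batches.

Let $\mathcal Z$ be the family of all $2q$-subsets of $V$, so that $|\mathcal Z|\le(\mathrm e\lambda)^{2q}\le2^n$. Let $K=(128\kappa\lambda)^q$. Apply Lemma 1 to $\mathcal Z$ with allowances $A_i-\omega_i(Z)$. Put $\hat f(Y)=\operatorname{up}(f_i(Y))$ for small $Y$, and $\hat f(Y)=\infty$ otherwise. Define $\hat g$ from $g_{i+1}$ in the same way, using the allowances $A_{i+1}-\omega_{i+1}(Z)$.

Call batches $Q\subseteq M_i$ and $Q'\subseteq M_{i+1}$ *safe* if, respectively,
$$\hat f(X\setminus V(Q))+c_i(Q)\le A_i,\qquad \hat g\big((V\setminus X)\setminus V(Q')\big)+c_{i+1}(Q')\le A_{i+1}.\tag{6}$$
The sets in (6) are small, since their sizes are below $n+2d-2q$. Moreover, both inequalities hold with $f_i$ and $g_{i+1}$ in place of $\hat f$ and $\hat g$. So a batch can be unsafe only because of the rounding.

**Lemma 5.** *There is a procedure running in time $O^*(4^n2^{-q})$ that finds a solution with probability at least $1/2$, provided that $M_i$ or $M_{i+1}$ contains at least $\rho/2$ unsafe batches.*

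*Proof.* We describe the procedure for $M_i$. The symmetric one for $M_{i+1}$ is run as well.

To test a small set $Y$, go through all $Z\in\operatorname{Lost}(f_i(Y))$ that are disjoint from $Y$ and satisfy $|V\setminus(Y\cup Z)|\le n+2d$. Accept if $g_{i+1}(V\setminus(Y\cup Z))\le A_{i+1}$. Membership in $\operatorname{Lost}(f_i(Y))$ implies $f_i(Y)+\omega_i(Z)\le A_i$, so acceptance gives a solution.

Let $Q$ be unsafe and let $Y=X\setminus V(Q)$. By Observation 1,
$$f_i(Y)\le A_i-\omega_i(V(Q))<\operatorname{up}(f_i(Y)).$$
So $Y$ passes the test with $Z=V(Q)$. Different batches give different sets $Y$, and therefore $\lfloor 4\cdot4^n/\rho\rfloor$ samples suffice.

By Lemma 1, each test examines at most $(\mathrm e^2\lambda/(128\kappa))^q$ sets $Z$. By (5), the total time is
$$O^*\Big(4^n\Big(\frac{4\kappa}{\lambda}\cdot\frac{\mathrm e^2\lambda}{128\kappa}\cdot2\Big)^q\Big)=O^*\big(4^n(\mathrm e^2/16)^q\big),$$
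and $\mathrm e^2/16<1/2$. ∎

**Lemma 6.** *There is a procedure running in time $O^*(4^n2^{-q})$ that finds a solution with probability at least $1/2$, provided that each of $M_i$ and $M_{i+1}$ contains at least $\rho/2$ safe batches.*

*Proof.* We sample sets $W\subseteq U$ and test each of them as follows.

For $0\le j\le q$, a *$j$-state* is a set $Y\subseteq V$ with $Y\cap U\subseteq W$ and $|W\setminus Y|=q-j$. For a $j$-state $Y$ and a threshold $t$, let $L_j(Y,t)$ be the least $c_{i+1}$-cost of a matching $D$ of $j$ crossing edges inside $Y$ such that $\hat f(Y\setminus V(D))=t$.

Thus $L_0(Y,t)$ is $0$ if $t=\hat f(Y)$, and $\infty$ otherwise. Removing a crossing edge from a $j$-state gives a $(j-1)$-state, so
$$L_j(Y,t)=\min_{\text{crossing } e\subseteq Y}\big(L_{j-1}(Y\setminus e,t)+c_{i+1}(e)\big).$$
For each state we store only the finite entries, as a list sorted by $t$. This list is obtained by merging polynomially many earlier lists. We compute tables $L_j'$ in the same way, with $U\setminus W$, $\hat g$ and $c_i$ in place of $W$, $\hat f$ and $c_{i+1}$.

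We accept if there are a set $Y$ with $Y\cap U=W$ and thresholds $t,t'$ such that
$$t+L_q'(V\setminus Y,t')\le A_i,\qquad t'+L_q(Y,t)\le A_{i+1}.\tag{7}$$
For a given $Y$, this test takes time nearly linear in the lengths of the two lists. Indeed, for each $t$ the second inequality selects an initial segment of the list of $V\setminus Y$, and the first needs only the minimum of $L_q'$ on that segment.

If (7) holds, then $Y$ is perfectly matched by payers $1,\dots,i+1$, and $V\setminus Y$ by payers $i,\dots,k$. The two inequalities bound the total bills of payers $i$ and $i+1$. All other payers are within budget by the definitions of $f_i$ and $g_{i+1}$. So acceptance gives a solution.

Now let $Q\subseteq M_i$ and $Q'\subseteq M_{i+1}$ be safe, and let $Y=(X\setminus V(Q))\cup V(Q')$. Let $t$ and $t'$ be the two rounded values in (6). For $W=Y\cap U$ we have
$$L_q(Y,t)\le c_{i+1}(Q'),\qquad L_q'(V\setminus Y,t')\le c_i(Q),$$
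so (7) holds. The symmetric difference of $W$ and $X\cap U$ consists of one endpoint of each edge of $Q\cup Q'$. Hence different pairs $(Q,Q')$ give different sets $W$. There are thus at least $\rho^2/4$ witnesses, and $\lfloor8\cdot2^{|U|}/\rho^2\rfloor$ samples suffice.

It remains to count the table entries. For every integer $y\ge0$,
$$\binom{2n}{y}\le\lambda^y\,\frac{(2q)^y}{y!}\le\lambda^y\mathrm e^{2q}.$$
So each $W$ has at most $2^{2n-|U|}\lambda^{q-j}\mathrm e^{2q}$ $j$-states.

The list of a $j$-state has at most $K$ entries. It also has at most $\binom{2n}{2j}$ entries, since $V(D)$ determines $t$. Its length is therefore at most the geometric mean of these two bounds, which is at most $\sqrt K\,\lambda^j\mathrm e^q$. The same counts apply to $L'$, and the total time is
$$O^*\Big(\frac{4^n}{\rho^2}\,(\mathrm e^3\lambda)^q\sqrt K\Big)=O^*\Big(4^n\Big(16\mathrm e^3\sqrt{128\kappa^5/\lambda}\Big)^q\Big)=O^*\big(4^n(\mathrm e^3/64)^q\big).$$
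Since $\mathrm e^3/64<1/2$, the lemma follows. ∎

Under our assumption on $U$, one of Lemmas 5 and 6 applies. So in either case of Lemma 4 we find a solution with probability at least $1/8$. All the running times are dominated by (4), and the time bounds hold on every input. Repeating the algorithm $O(n)$ times gives the following theorem. Its last sentence follows by taking $\kappa=k$.

**Theorem 2.** *For every fixed integer $\kappa\ge1$, there are $\epsilon_\kappa=\Omega(\kappa^{-20})$ and a randomized algorithm for Payer Matching on graphs with $2n$ vertices that runs in time $O^*((4-\epsilon_\kappa)^n)$ and outputs only valid solutions. If there is a solution in which some payer pays for at least $n/\kappa$ edges, the algorithm finds a solution with probability at least $1-2^{-n}$. In particular, Payer Matching with a fixed number $k$ of payers can be solved in randomized time $O^*((4-\epsilon_k)^n)$.*

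### 4.2 Every Group Pays for Few Edges

So far we have not used the rule that an edge is charged to the group of one of its own endpoints. This rule correlates the vertices covered by a set of groups with the members of those groups. We use the correlation to steer (3) away from the typical sets.

Let $\gamma=1/80$. For $U\subseteq V$, define
$$\mathcal F_U=\big\{Y\subseteq V:\ \big||Y|-n\big|\ge\gamma n\ \text{ or }\ |Y\cap U|\ge|U|/2+\gamma n\big\}.$$
By (1), $|\mathcal F_U|\le3\cdot4^n\exp(-\gamma^2n)$. Membership depends only on $|Y\cap U|$ and $|Y\setminus U|$, so the family can be listed in time $O^*(|\mathcal F_U|)$.

**Lemma 7.** *Given an instance of Payer Matching and a partition $V_1,\dots,V_k$ of $V$, suppose that there is a solution in which, for all $i$, we have $|M_i|<\gamma n$ and every edge of $M_i$ has an endpoint in $V_i$. Then a solution can be found deterministically in time $O^*(4^n\exp(-\gamma^2n))$.*

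*Proof.* Cut the sequence of payers after the first indices at which the total number of edges reaches $n/4$, $n/2$ and $3n/4$. This gives four blocks, each paying for between $n/4-\gamma n$ and $n/4+\gamma n$ edges. For block $h$, let $X_h$ be the set of vertices covered by its edges, and let $U_h$ be the union of its groups. Both $X_1,\dots,X_4$ and $U_1,\dots,U_4$ partition $V$.

Renumber the blocks so that $U=U_1$ has at most $n/2$ vertices, and so that $X_2$ has the largest intersection with $U$ among $X_2,X_3,X_4$. Every edge of block 1 has an endpoint in $U$, so $z=|X_1\cap U|\ge n/4-\gamma n$. Hence $X=X_1\cup X_2$ satisfies
$$|X\cap U|\ \ge\ z+\frac{|U|-z}{3}\ =\ \frac{|U|}2-\frac{|U|}6+\frac{2z}3\ \ge\ \frac{|U|}2+\frac n{12}-\frac{2\gamma n}3 .$$
We also have $\big||X|-n\big|\le4\gamma n$.

Order the payers block by block, and list the edges of the solution in the order of their payers. The vertex sets covered by the initial segments of this list form a chain that contains $X$. We claim that every set $Y$ in the chain belongs to $\mathcal F_U$.

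This is immediate if $\big||Y|-n\big|\ge\gamma n$. Otherwise, $Y$ and $X$ are nested and differ in at most $5\gamma n$ vertices. Therefore
$$|Y\cap U|\ge\frac{|U|}2+\Big(\frac1{12}-\frac{17\gamma}3\Big)n=\frac{|U|}2+\gamma n ,$$
which proves the claim.

The algorithm tries all $O(k^3)$ choices of the cuts and of the order of the blocks. For each choice, it runs (3) on the corresponding family $\mathcal F_U$, treating values outside this family as $\infty$. Every finite value it computes is attained by an actual partial solution. For the right choice, the entire chain is available, so the computed value of $f_k(V)$ is at most $c_k(M_k)\le A_k$. ∎

For a given budget in Socially Fair Matching, we run both the algorithm of Theorem 2 with $\kappa=80$ and that of Lemma 7. If the budget is feasible, one of them applies. Binary search examines polynomially many budgets, and polynomially many repetitions make the total error probability at most $2^{-n}$.

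**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ such that Socially Fair Matching on any graph with $2n$ vertices, with any number of groups and arbitrary integer weights, can be solved exactly by a randomized algorithm in time $O^*((4-\epsilon_0)^n)$, with probability at least $1-2^{-n}$.*

### 4.3 Hardness via Partition

The reduction in [2] uses one edge for each number of a Partition instance. One vertex per number is enough.

Given $m$ positive integers, add one or two zeros to obtain $2n$ numbers $a_1,\dots,a_{2n}$, and place them on a circle. Let $T$ be their sum. For each arc $R$ of $n$ consecutive positions, let $B$ be its complement. Give the complete bipartite graph on $R\uplus B$ the weights $w(uv)=a_u+a_v$.

In each of these $2n$ instances, the two bills are the sums of two complementary sets of numbers. So an optimum of $T/2$ yields an equal partition.

Conversely, let $X$ be a set of positions with sum $T/2$. By adding or removing a zero, we may assume that $|X|$ is even. Rotating $R$ by one position changes $|X\cap R|$ by at most one, and $n$ rotations exchange $R$ and $B$. Hence some arc satisfies $|X\cap R|=|X\cap B|$. For this arc, both $X$ and its complement can be perfectly matched, and the optimum is $T/2$.

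The standard reduction from 3-SAT to Partition produces a number of integers linear in the number of variables and clauses. By the sparsification lemma [12], the Exponential Time Hypothesis therefore excludes time $O^*(2^{o(m)})$ for Partition. Since $n\le m/2+1$, we obtain the following.

**Theorem 4.** *If Socially Fair Matching with two groups on $K_{n,n}$ can be solved in time $O^*(c^n)$, then Partition with $m$ numbers can be solved in time $O^*(c^{m/2})$. Under the Exponential Time Hypothesis, it cannot be solved in time $O^*(2^{o(n)})$.*

## 5 Conclusions

Socially Fair Matching with unrestricted weights can be solved exponentially faster than by going through all vertex subsets, however many groups there are. For two groups on a bipartite graph, we reach base $3.51$ deterministically, while a base below $2$ would beat the meet-in-the-middle bound for Partition.

The main remaining question is whether time $O^*(2^n)$ is achievable for two groups. We have not optimized $\epsilon_0$, and a deterministic algorithm with a sizeable saving for many groups would be of interest. Finally, we do not know whether the saving for Payer Matching can be made independent of the number of payers. A positive answer would include Bin Packing with arbitrarily many bins.
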